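\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\fuel}{\mathsf{F}}
\newcommand{\cost}{\mathsf{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\pp}{\mathsf{p}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sat}{sat}
\allowdisplaybreaks

\title{Sharp Asymptotics for the Price of Sparsity in\\
Constrained Stochastic Predictive Control over Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article studies a linear system with bounded inputs and additive i.i.d.\ noise, controlled over a Bernoulli erasure channel that may be used for at most an expected fraction $\delta$ of the time. Each packet carries one control value. The plant is stabilizable with spectral radius one, its largest Jordan block on the unit circle has size $n$, and the noise has zero mean and a finite moment of order $2n+1$. We construct a randomized predictive controller, defined by two convex quadratic programs, that keeps the state mean-square bounded for every $\delta>0$, every control bound $U>0$ and every success probability $p>0$. We then prove that the least average quadratic state cost over all causal policies is $(C_\star+o(1))(pU\delta)^{-(4n-2)}$ as $\delta\to0$. The constant $C_\star$ is given by a convex Brownian control problem, and it is positive when the noise covariance is nonsingular. The predictive controller attains this constant to any prescribed accuracy.
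\end{abstract}

\section{Introduction}

A controller that shares a network with other devices should stay silent most of the time. If the inputs are unconstrained, a long silence can be repaired by a few large control moves. If they are bounded, each packet has a limited effect, and the noise accumulated in the marginal modes takes many packets to remove. We ask how much performance is lost in this way, and whether a controller based on convex optimization can keep the loss to its minimum.

Our starting point is the work of Mishra, Chatterjee and Quevedo \cite{MCQ}. Their predictive controller solves a convex quadratic program with an $\ell_1/\ell_\infty$ regularizer and a drift constraint. Their main theorem states that it keeps a stabilizable Lyapunov stable plant mean-square bounded for every positive control bound and success probability. The noise is symmetric, and the underlying stability result \cite{MCQB} assumes a finite fourth moment. Sparsity is encouraged by the regularizer and observed in simulations, where about $7$--$19\%$ of the controls vanish. The theorem gives no bound on the transmission rate and no comparison with the best achievable performance.

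Moment bounds under bounded controls are studied in \cite{RCMHL,CRHL,GC}, and intermittent observations are added to the predictive scheme in \cite{MCQI}. Bounded variance for critically stable plants with saturated inputs, without a network, is reported in \cite{SWS,SSW}. Sparse controls have been obtained by $\ell_1$ optimization for deterministic plants \cite{NQN,NQO} and by dynamic programming for diffusions \cite{IIK}; see \cite{survey} for a survey. The trade-off between variance and the rate of control actions goes back at least to \cite{AB}, and a linear-quadratic design with a prescribed actuation rate appears in \cite{NO}. We are not aware of an earlier determination of the low-rate trade-off for general multivariable plants with bounded inputs.

The contributions are as follows. They hold for stabilizable plants of spectral radius one, under the moment condition of Assumption~\ref{as:main}.
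\begin{itemize}[leftmargin=*]
\item We turn sparsity into a guarantee. Feasibility, convexity and mean-square boundedness hold together with any prescribed positive transmission rate (Theorem~\ref{th:stable}). The plant need not be Lyapunov stable and the noise need not be symmetric.
\item Our main result gives the optimal cost to leading order, including the constant, as the rate tends to zero. The lower bound covers all causal policies, and the proposed controller matches the constant to any accuracy (Theorem~\ref{th:main}).
\item We evaluate the constant for isotropic plants, such as the scalar integrator and irrational planar rotations (Corollary~\ref{cor:radial}).
\end{itemize}

Several tools are borrowed. Feedback from saturated disturbances and the mixed norm come from \cite{MCQ} and its predecessors. The randomized trigger is a form of Maurey's empirical method \cite{Pisier}. Scaling along Jordan chains is classical in the study of reachable sets \cite{Ovs}, and state-dependent horizons go back to \cite{Korobov}. Comparison with a Brownian control problem is the method of heavy-traffic analysis \cite{Kushner}; see also \cite{CRT} for tracking with small intervention costs.

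The model is described in \S\ref{s:plant}, the policy in \S\ref{s:policy}, its implementation in \S\ref{s:network} and the two programs in \S\ref{s:comp}. The main results are in \S\ref{s:results} and the examples in \S\ref{s:examples}. We conclude in \S\ref{s:epilogue}. All proofs are collected in the appendix.

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm, $|x|_Q^2=x^\top Qx$, and $\|X\|_r=(\EE|X|^r)^{1/r}$.

\section{Plant Model and Performance Criteria}\label{s:plant}

Consider the system
\begin{equation}\label{e:plant}
x_{t+1}=Ax_t+Bu^a_t+w_t,\qquad u^a_t=\nu_tu_t,\qquad x_0=\bar x\in\R^d,
\end{equation}
where
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item the command $u_t$ lies in $\UU=\{u\in\R^m:|u|_\infty\le U\}$, and a packet is sent only if $u_t\ne0$;
\item the $\nu_t$ are i.i.d.\ Bernoulli variables with mean $p\in(0,1]$;
\item the $w_t$ are i.i.d.\ with mean zero and covariance $\Sigma$, and are independent of $(\nu_t)$;
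\item the state is measured exactly and receipts are acknowledged, so that $w_0,\dots,w_{t-1}$ are known at time $t$.
\end{enumerate}
This is the sequential protocol (TP1) of \cite{MCQ}. A \emph{policy} $\pi$ chooses $u_t$ as a measurable function of the available history and of private random variables independent of the noise and the channel.

\begin{assumption}\label{as:main}
The pair $(A,B)$ is stabilizable and $A$ has spectral radius one. With $n$ the size of the largest Jordan block of $A$ on the unit circle and $r=2n+1$, we have $\EE|w_0|^r<\infty$.
\end{assumption}

Lyapunov stable plants of spectral radius one have $n=1$. Schur stable plants are left out because they are mean-square bounded without any transmission.

Fix $Q\succ0$. The cost and the transmission rate of a policy are
\[
J(\pi)=\limsup_{t\to\infty}\frac1t\sum_{s<t}\EE|x_s|_Q^2,\qquad
\rho(\pi)=\limsup_{t\to\infty}\frac1t\sum_{s<t}\PP(u_s\ne0).
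\]
We study $J^\star(\delta)=\inf\{J(\pi):\rho(\pi)\le\delta\}$. Adding a quadratic input cost would change it by only $O(\delta)$.

We use the following coordinates. Write $\R^d=V\oplus V_s$, where $V$ and $V_s$ are the spectral subspaces of $A$ for the unit circle and the open unit disk. On $V$ we have $A=Re^{L}$, with real commuting matrices $R$ semisimple and $L$ nilpotent. Choose Jordan chains $\xi,L\xi,L^2\xi,\dots$ in the eigenspaces of $R$, symmetrically under complex conjugation. Let $V_i$ consist of the real vectors in the span of the $i$th members of the chains. Then
\[
V=V_1\oplus\dots\oplus V_n,\qquad RV_i=V_i,\qquad LV_i=V_{i+1},\qquad V_{n+1}=\{0\}.
\]
Put $R=I$ and $L=0$ on $V_s$. After a change of coordinates, $R$ is orthogonal and $V_1,\dots,V_n,V_s$ are mutually orthogonal. Let $P_i$ be the projection onto $V_i$. For $N>0$ define
\[
P=\sum_iP_i,\qquad M=L^{n-1}P_1,\qquad D_N=\sum_iN^{1-i}P_i,\qquad [x]_N=|D_Nx|.
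\]

\section{Control Policy Class}\label{s:policy}

The design parameters are an integer $q\ge1$, numbers $b,f,\lambda,\mu\ge0$, and a period $T$ that is a multiple of $q$. Write $t=kT+\ell$ with $0\le\ell<T$. The controller first computes a \emph{relaxed input}
\begin{equation}\label{e:policy}
\bar u_t=\eta_t+\theta_{\ell,\alpha_\ell},
\end{equation}
the sum of an offset and a feedback from saturated past disturbances.

To define the label $\alpha_\ell$, cut the $k$th period into $q$ equal blocks and set
\begin{equation}\label{e:xi}
\xi_i=T^{-1/2}\sum_{iT/q\le j<(i+1)T/q}R^{-j-1}P_1w_{kT+j},\qquad 0\le i<q.
\end{equation}
Let $\sat_q$ clip each coordinate to $[-q,q]$ and round it to the nearest multiple of $q^{-2}$. Then $\alpha_\ell=(\sat_q\xi_i)_{i<\lfloor q\ell/T\rfloor}$. This label is known at time $t$, and it ranges over a finite set that does not depend on $T$. The gains $\theta_{\ell,\alpha}\in\R^m$ are the same in all periods.

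The feedback regulates a nominal state that restarts in each period:
\begin{equation}\label{e:nominal}
z^k_0=0,\qquad z^k_{\ell+1}=Az^k_\ell+B\theta_{\ell,\alpha_\ell}+w_{kT+\ell},\qquad 0\le\ell<T.
\end{equation}
The offset regulates the residual $e_t=x_t-z^k_\ell$. The residual contains the initial state, the terminal values of earlier nominal states, and all effects of past dropouts.

\section{Implementation over the Network}\label{s:network}

At time $t$ the controller tosses a fresh coin and sets
\begin{equation}\label{e:trigger}
u_t=\begin{cases}U\bar u_t/|\bar u_t|_\infty&\text{with probability }|\bar u_t|_\infty/(pU),\\0&\text{otherwise.}\end{cases}
\end{equation}
The constraints below ensure that $|\bar u_t|_\infty\le pU$ when $T$ is large. The applied input then has conditional mean $\bar u_t$, and
\begin{equation}\label{e:rate}
\PP(u_t\ne0)=\EE|\bar u_t|_\infty/(pU).
\end{equation}
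Thus the expected number of packets is proportional to an $\ell_1/\ell_\infty$ norm of the relaxed input. The actuator needs no buffer.

\section{Computational Aspects}\label{s:comp}

The gains are computed once, offline. With $z_\ell=z^0_\ell$, they solve
\begin{equation}\label{e:gain}
\begin{aligned}
\underset{\theta}{\text{minimize}}\quad&T^{-2n}\sum_{\ell<T}\EE|z_\ell|_Q^2+\lambda T^{-1}\EE[z_T]_T^2\\
\text{subject to}\quad&\sum_{\ell<T}\sum_\alpha\PP(\alpha_\ell=\alpha)\,|\theta_{\ell,\alpha}|_\infty\le f\sqrt T,\qquad|\theta_{\ell,\alpha}|_\infty\le b/\sqrt T.
\end{aligned}
\end{equation}

The offsets are computed online, over consecutive \emph{epochs}, the first of which starts at time $0$. Let $c_0$ be the constant of Lemma~\ref{l:steer} in the appendix, which depends only on $(A,B)$. Put $a=T^{-1/4}$ and $N_j=2^jT$ for $j\ge0$. An epoch starting at time $\tau$ has length
\begin{equation}\label{e:horizon}
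N=\min\{N_j:\ c_0[e_\tau]_{N_j}\le aN_j\},
\end{equation}
and its offsets solve
\begin{equation}\label{e:offset}
\begin{aligned}
\underset{\eta}{\text{minimize}}\quad&\sum_{i<N}\bigl(|\hat e_i|_Q^2+|\eta_{\tau+i}|^2+\mu|\eta_{\tau+i}|_\infty\bigr)\\
\text{subject to}\quad&\hat e_0=e_\tau,\qquad\hat e_{i+1}=A\hat e_i+B\eta_{\tau+i},\\
&P\hat e_N=0,\qquad|\eta_{\tau+i}|_\infty\le c_0[e_\tau]_N/N.
\end{aligned}
\end{equation}
The last line takes the place of the drift constraint of \cite{MCQ}. The analysis uses only the constraints of \eqref{e:offset}, so its objective may be tuned freely.

\section{Stability and Optimality}\label{s:results}

\begin{thm}\label{th:stable}
Let Assumption~\ref{as:main} hold. Fix $U>0$, $p\in(0,1]$ and the parameters $q,b,f,\lambda,\mu$. There are $T_0$ and $c$ such that, for every multiple $T\ge T_0$ of $q$ and every $\bar x$, the controller \eqref{e:policy}--\eqref{e:offset} has the following properties.
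\begin{enumerate}[label={\rm(\roman*)},leftmargin=*]
\item Problems \eqref{e:gain} and \eqref{e:offset} are always feasible and can be written as convex quadratic programs. The rule \eqref{e:trigger} is well defined and $u_t\in\UU$.
\item The closed loop satisfies $\sup_t\EE|x_t|^2<\infty$, and
\[
\limsup_{t\to\infty}\EE|x_t|^2\le cT^{2n-1},\qquad\limsup_{t\to\infty}\PP(u_t\ne0)\le cT^{-1/2}.
\]
\end{enumerate}
In particular, every rate $\delta\in(0,1]$ can be met with $\limsup_t\EE|x_t|^2=O(\delta^{-(4n-2)})$.
\end{thm}

The optimal constant is described by a Brownian control problem. Let $G$ be the closure of $\{R^t:t\in\mathbb Z\}$, a compact abelian group with Haar probability measure $dg$. Define
\[
\bar\Sigma=\int_GgP_1\Sigma P_1g^\top dg,\qquad\bar Q=\int_Gg^\top Qg\,dg,\qquad
K=\conv\{gP_1Bu:\ g\in G,\ |u|_\infty\le1\}.
\]
By Lemma~\ref{l:steer}, $K$ is the unit ball of a norm $|\cdot|_K$ on $V_1$. The noise and the cost are averaged over $G$. The inputs enter through a convex hull instead, because a controller that seldom transmits can wait for the most useful phase.

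Let $W$ be a Brownian motion in $V_1$ with covariance $\bar\Sigma$. A $V_1$-valued process $v$ on $[0,S]$ is \emph{admissible} if it is progressively measurable for the filtration of $W$ and $\EE(\int_0^S|v|\,ds)^2<\infty$. Its state, output, fuel and cost are
\begin{equation}\label{e:limit}
\begin{gathered}
dZ=(LZ+v)\,ds+dW,\qquad Z(0)=0,\qquad Y=P_nZ,\\
\fuel(v)=\EE\int_0^S|v|_K\,ds,\qquad\cost(v)=\EE\int_0^S|Y|_{\bar Q}^2\,ds.
\end{gathered}
\end{equation}
Set
\begin{equation}\label{e:constant}
\Psi(f)=\inf\{\cost(v):\ v\text{ admissible on }[0,1],\ \fuel(v)\le f\},\qquad
C_\star=\sup_{f>0}f^{4n-2}\Psi(f).
\end{equation}
The function $\Psi$ is finite, convex and nonincreasing. The constant $C_\star$ depends only on $(A,B,\Sigma,Q)$.

\begin{thm}\label{th:main}
Let Assumption~\ref{as:main} hold, and fix $U>0$, $p\in(0,1]$ and $\bar x$.
\begin{enumerate}[label={\rm(\roman*)},leftmargin=*]
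\item The optimal cost over all policies satisfies
\[
\lim_{\delta\downarrow0}\,(pU\delta)^{4n-2}J^\star(\delta)=C_\star=\lim_{f\to\infty}f^{4n-2}\Psi(f)<\infty.
\]
\item For every $\gamma>C_\star$ there are parameters $q,b,f,\lambda$, independent of $\delta$, with the following property. For all sufficiently small $\delta$ there is a period $T$ for which the controller \eqref{e:policy}--\eqref{e:offset} satisfies the conclusions of Theorem~\ref{th:stable} and
\[
\rho(\pi)\le\delta,\qquad J(\pi)\le\gamma\,(pU\delta)^{-(4n-2)}.
\]
\item We have $C_\star>0$ if and only if $M\Sigma\ne0$. This holds in particular if $\Sigma\succ0$.
\end{enumerate}
\end{thm}

\begin{remark}
To leading order, channel quality, control authority and transmission rate matter only through the product $pU\delta$, and the noise only through its covariance. When $C_\star>0$, halving a small rate multiplies the optimal cost by about $4$ for a Lyapunov stable plant and by about $64$ for a double integrator.
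\end{remark}

\begin{remark}
With a buffer, as in protocol (TP2) of \cite{MCQ}, one packet may carry several controls, and our lower bound does not apply to the number of packets. It does apply to the number of instants at which the actuator acts. Indeed, Theorem~\ref{th:main} with $p=1$ shows that any causal input sequence that is nonzero with frequency at most $\delta_a$ costs at least $(C_\star-o(1))(U\delta_a)^{-(4n-2)}$. Our controller has $\delta_a=p\rho(\pi)$. At a given small actuation rate, therefore, neither a buffer nor a perfect channel improves on it to leading order.
\end{remark}

\begin{remark}
The controller differs from the fixed-horizon scheme of \cite{MCQ}: it is randomized, and its period grows like $\delta^{-2}$. Theorem~\ref{th:stable} holds with $b=0$, in which case no labels or offline program are needed. The gains serve to reach the optimal constant. The number of labels grows at least exponentially in $q$, and we give no bound on the $q$ needed for a given accuracy.
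\end{remark}

\section{Examples}\label{s:examples}

In the isotropic case the Brownian problem is solved by reflection at a sphere, as is known from singular control \cite{Karatzas,Kruk}. A short verification is included in the appendix.

\begin{cor}\label{cor:radial}
Let Assumption~\ref{as:main} hold with $n=1$, and put $k=\dim V$. Suppose that on $V$ we have $\bar\Sigma=\sigma^2I$ with $\sigma>0$ and $\bar Q=\bar qI$, and that $K$ is the Euclidean ball of radius $\beta$. Then
\[
C_\star=\frac{\bar q\,k^3\sigma^4}{4(k+2)\beta^2}.
\]
\end{cor}

For the scalar plant with $A=B=Q=1$ and noise variance $\sigma^2>0$, this gives
\[
J^\star(\delta)\sim\frac{\sigma^4}{12\,(pU\delta)^2}.
\]
Next let $A$ be a planar rotation through an irrational multiple of $\pi$, with $B\ne0$ and $\Sigma\neq0$. Then $G=SO(2)$, so the corollary applies whatever $B$, $\Sigma$ and $Q$ are. With $\beta=\max_{|u|_\infty\le1}|Bu|$ we obtain
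\[
J^\star(\delta)\sim\frac{(\tr Q)(\tr\Sigma)^2}{16\,\beta^2(pU\delta)^2}.
\]

\section{Epilogue}\label{s:epilogue}

Under Assumption~\ref{as:main}, predictive control based on convex quadratic programs can meet any positive transmission rate. As the rate tends to zero, its leading cost coefficient can be brought arbitrarily close to that of the best causal policy. The analysis is limited to i.i.d.\ dropouts and exact state measurements, and it gives no rate of convergence in Theorem~\ref{th:main}. Output feedback, correlated channels and a closed form of $C_\star$ for $n\ge2$ are natural next questions.

\appendix
\section{Proofs}

Unless stated otherwise, $c$ denotes a constant that depends only on $A,B,Q,U,p$ and the noise law, and $c_b$ a constant that may also depend on $b$. Both may change from line to line. Since $D_NL=N^{-1}LD_N$, we have
\begin{equation}\label{e:commute}
D_NA^t=R^te^{tL/N}D_N.
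\end{equation}
Hence, for $1\le N\le N'$ and $0\le t\le N$,
\begin{equation}\label{e:norms}
[x]_{N'}\le[x]_N\le|x|,\quad[x]_{N/2}\le2^{n-1}[x]_N,\quad|Px|\le N^{n-1}[x]_N,\quad[A^tx]_N\le c[x]_N.
\end{equation}
The powers of $R$ are equidistributed in $G$ by Weyl's theorem. Approximating by step functions in the first variable gives, for continuous $\phi$,
\begin{equation}\label{e:weyl}
\frac1N\sum_{j<N}\phi(j/N,R^{\pm j})\longrightarrow\int_0^1\!\int_G\phi(s,g)\,dg\,ds.
\end{equation}

\subsection{Feasibility and mean-square boundedness}

\begin{lem}\label{l:steer}
The set $K$ is a compact symmetric convex neighbourhood of $0$ in $V_1$. There are $c_0>0$ and $N_*$ such that, for all $N\ge N_*$ and $x\in\R^d$, some inputs with $|\eta_j|_\infty\le c_0[x]_N/N$ satisfy $P(A^Nx+\sum_{j<N}A^{N-1-j}B\eta_j)=0$.
\end{lem}

\begin{proof}
By stabilizability, the ranges of the matrices $PA^jB$ span $V$. Since $P_1A=RP_1$, the ranges of the matrices $R^jP_1B$ span $V_1$. This gives the claim about $K$. It also shows that $\bar B=\int_GgP_1BB^\top P_1g^\top dg$ is positive definite on $V_1$.

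By \eqref{e:commute}, the steering condition reads $D_Nx+\sum_jF_j\eta_j=0$, where the matrices $F_j=e^{-(j+1)L/N}R^{-j-1}D_NB$ are uniformly bounded. Since $D_N\to P_1$, \eqref{e:weyl} gives
\[
\Gamma_N:=\frac1N\sum_{j<N}F_jF_j^\top\longrightarrow\int_0^1e^{-sL}\bar Be^{-sL^\top}ds.
\]
The limit is positive definite on $V$, because the spaces $L^iV_1$ span $V$. For large $N$ take $\eta_j=-N^{-1}F_j^\top\Gamma_N^{-1}D_Nx$, with the inverse taken on $V$.
\end{proof}

From now on $T$ is so large that
\begin{equation}\label{e:large}
T\ge N_*,\qquad b/\sqrt T\le a,\qquad2a\le pU.
\end{equation}
Then \eqref{e:offset} is feasible, $|\eta_t|_\infty\le a$, and $|\bar u_t|_\infty\le2a\le pU$. The terminal values $\zeta_k=z^k_T$ are i.i.d. By \eqref{e:norms}, the bound on the gains and the Marcinkiewicz--Zygmund inequality,
\begin{equation}\label{e:zmoment}
\bigl\|[z^k_\ell]_T\bigr\|_r\le c_b\sqrt T,\qquad0\le\ell\le T.
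\end{equation}
Put $\vartheta^2=T^{-1}\EE[\zeta_0]_T^2$, so that $\vartheta\le c_b$. The next lemma shows that the residual is negligible when $\vartheta$ is small.

\begin{lem}\label{l:residual}
For all $T$ above a threshold independent of $\bar x$, we have $\sup_t\EE|e_t|^2<\infty$ and
\[
T^{1-2n}\limsup_{t\to\infty}\EE|e_t|^2+T\limsup_{t\to\infty}\EE|\eta_t|_\infty^2\le c\vartheta^2+c_bT^{-1/4}.
\]
\end{lem}

\begin{proof}
\emph{Step 1: one epoch.} Let $\calF_t$ be the history before the coin at time $t$ is tossed, and put $\omega_t=\nu_tu_t-\bar u_t$. By \eqref{e:trigger},
\[
\EE[\omega_t\mid\calF_t]=0,\qquad|\omega_t|\le c,\qquad\EE[|\omega_t|^2\mid\calF_t]\le mU|\bar u_t|_\infty\le ca.
\]
The residual satisfies $e_{t+1}=Ae_t+B\eta_t+B\omega_t$, with $\zeta_k$ added when $t+1=(k+1)T$.

Consider an epoch with start $\tau$ and length $N$, and write $e_{\tau+i}=\hat e_i+d_i$ for $0\le i\le N$. The constraints of \eqref{e:offset} and \eqref{e:norms} give
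\begin{equation}\label{e:pred}
[\hat e_i]_N\le c[e_\tau]_N,\qquad Pe_{\tau+N}=Pd_N.
\end{equation}
The vector $d_i$ is the sum of $\sum_{j<i}A^{i-1-j}B\omega_{\tau+j}$ and at most $N/T$ terms $A^j\zeta_k$ with $j\le N$. These $\zeta_k$ are independent of $\calF_\tau$, because $\tau$ is a stopping time and a multiple of $T$. Therefore
\begin{equation}\label{e:d2}
\EE\bigl([d_i]_N^2\mid\calF_\tau\bigr)\le c\,(aN+N^2\vartheta^2/T).
\end{equation}
The Azuma--Hoeffding inequality, applied to each coordinate, also gives
\[
\PP([d_N]_N>y\mid\calF_\tau)\le\Phi_N(y):=\PP\Bigl(c\sum_{k<N/T}[\zeta_k]_T>y\Bigr)+2d\,e^{-y^2/(cN)}.
\]
The function $\Phi_N$ is deterministic and nonincreasing. By \eqref{e:zmoment} and $\sqrt N\le N/\sqrt T$,
\begin{equation}\label{e:tail}
\int_0^\infty y^{r-1}\Phi_N(y)\,dy\le c_b(N/\sqrt T)^r.
\end{equation}

\emph{Step 2: epoch lengths.} Suppose that an epoch of length $N=N_j$ is followed by one of length $N_i$, with $i\ge\max(j,1)$. The length $N_i/2\ge N/2$ was then rejected in \eqref{e:horizon}. By \eqref{e:norms} and \eqref{e:pred}, this forces $[d_N]_N>aN_i/(2^nc_0)$. So for $i\ge1$ the conditional probability that the next length is $N_i$ is at most
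\[
\Pi(j,i)=\begin{cases}1,&i<j,\\\Phi_{N_j}\bigl(aN_i/(2^nc_0)\bigr),&i\ge j.\end{cases}
\]
Compare the dyadic sum with the integral \eqref{e:tail}, and use $r\ge3$ and $a\sqrt T=T^{1/4}$. This gives
\[
\sum_{i\ge1}\Pi(j,i)N_i^r\le\bigl(\tfrac17\mathbf 1_{\{j\ge1\}}+c_bT^{-r/4}\bigr)N_j^r.
\]
For large $T$ the right side is at most $N_j^r/2$ if $j\ge1$. It equals $c_bT^{3r/4}$ if $j=0$.

Let $\pp_j(s)$ be the probability that an epoch of length $N_j$ starts at time $s$, with $\pp_j(s)=0$ for $s<0$. For $s>0$ and $i\ge1$,
\begin{equation}\label{e:renewal}
\pp_i(s)\le\sum_{j\ge0}\pp_j(s-N_j)\,\Pi(j,i).
\end{equation}
The quantity $X(t)=\sum_{j\ge1}N_j^r\max_{s\le t}\pp_j(s)$ therefore satisfies
\[
X(t)\le X(0)+\tfrac12X(t-1)+c_bT^{3r/4}.
\]
The first epoch has a deterministic length, so $X(0)<\infty$. It follows that
\begin{equation}\label{e:dominate}
\sum_{j\ge1}N_j^r\sup_s\pp_j(s)<\infty.
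\end{equation}
We may thus take upper limits inside the sum in \eqref{e:renewal}. The numbers $\bar\pp_j=\limsup_s\pp_j(s)$ satisfy $\bar\pp_i\le\sum_j\bar\pp_j\Pi(j,i)$ for $i\ge1$, and hence
\begin{equation}\label{e:long}
\sum_{j\ge1}N_j^r\,\bar\pp_j\le c_bT^{3r/4}.
\end{equation}

\emph{Step 3: a fixed time.} Let $\tau$ and $N$ describe the epoch containing $t$, and put
\[
\Xi_t=N^{2n-2}\bigl([e_\tau]_N^2+aN+N^2\vartheta^2/T\bigr).
\]
The event that an epoch of a given length starts at $s$ belongs to $\calF_s$. So \eqref{e:norms}, \eqref{e:pred} and \eqref{e:d2} give $\EE|Pe_t|^2\le c\,\EE\Xi_t$. The input constraint in \eqref{e:offset} gives $|\eta_t|_\infty^2\le cT^{-2n}\Xi_t$. By \eqref{e:horizon}, we always have $\Xi_t\le c_ba^2N^{2n}$.

Call an epoch short if $N=T$, and long otherwise. After the first epoch there are three cases.
\begin{itemize}[leftmargin=*]
\item The epoch is long. For length $N_j$ there are at most $N_j/T$ possible starting times. By \eqref{e:dominate} and \eqref{e:long}, the contribution to $\EE\Xi_t$ is bounded in $t$, and its upper limit is at most
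\[
c_ba^2T^{-1}\sum_{j\ge1}N_j^r\bar\pp_j\le c_bT^{3(2n-1)/4}\le c_bT^{2n-1}T^{-1/4}.
\]
\item The epoch is short and its predecessor is long. This has probability at most $\sum_{j\ge1}\pp_j(T\lfloor t/T\rfloor-N_j)$, and $\Xi_t\le c_ba^2T^{2n}$. The same bounds follow.
\item The epoch and its predecessor are both short. Apply \eqref{e:pred} and \eqref{e:d2} to the predecessor. The contribution is at most $cT^{2n-1}(a+\vartheta^2)$.
\end{itemize}
Finally, the $V_s$-components of $x_t$ and $z^k_\ell$ obey Schur stable recursions driven by $w$ and by inputs in $\UU$. Their second moments are bounded, with upper limit at most $c$. This completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:stable}]
The labels do not depend on the gains, so $z_\ell$ is affine in $\theta$ and the objective of \eqref{e:gain} is convex quadratic. Its feasible set is compact and contains $0$. The minimum in \eqref{e:horizon} exists because $[e_\tau]_N\le|e_\tau|$, and \eqref{e:offset} is feasible by Lemma~\ref{l:steer}. Slack variables for the maximum norms turn both problems into convex quadratic programs. Together with \eqref{e:large}, this proves (i).

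By \eqref{e:norms} and \eqref{e:zmoment}, $\EE|z^k_\ell|^2\le c_bT^{2n-1}$. Part (ii) now follows from $x_t=z^k_\ell+e_t$, Lemma~\ref{l:residual}, the bound $|\theta_{\ell,\alpha}|_\infty\le b/\sqrt T$ and \eqref{e:rate}. For the last assertion take $T$ of order $\delta^{-2}$.
\end{proof}

\subsection{The lower bound}

Put $h(s)=s^{n-1}/(n-1)!$. The output in \eqref{e:limit} is
\begin{equation}\label{e:Y}
Y(s)=\int_0^sh(s-s')\,M\bigl(v(s')\,ds'+dW(s')\bigr).
\end{equation}

\begin{lem}\label{l:window}
For each $\kappa\in(0,1)$ there is an integer $H'$ such that, for all sufficiently large multiples $T$ of $H'$, all policies and all $t_0\ge0$,
\[
\Psi\Bigl(T^{-1/2}\sum_{t<T}\EE|u^a_{t_0+t}|_\infty\Bigr)\le(1+\kappa)\,T^{-2n}\sum_{t<T}\EE|x_{t_0+t}|_Q^2+\kappa.
\]
\end{lem}

\begin{proof}
We turn the policy into an admissible Brownian control. Relabel time so that the window starts at $0$. Its initial state is then independent of the noise in the window. By \eqref{e:weyl} and $\bar Q\succ0$, we can choose $H$ with
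\begin{equation}\label{e:Qavg}
\bar Q\preceq\frac{1+\kappa/2}{H}\sum_{t\le j<t+H}(R^j)^\top QR^j
\end{equation}
for $t=0$. Since $R^\top\bar QR=\bar Q$, this then holds for all $t$. Let $q$ be a large integer, fixed at the end, and put $H'=qH$. Below, $o(1)$ refers to $T\to\infty$ and is uniform over policies and windows.

\emph{Step 1: coupling.} Define $\xi_i$ as in \eqref{e:xi} with $k=0$. By \eqref{e:weyl} and Lindeberg's theorem, $\xi_i$ converges in law, with its second moments, to the centred Gaussian law of covariance $\bar\Sigma/q$. It can therefore be coupled to such a Gaussian vector with $L^2$ error $o(1)$.

Write $\Delta_i=W((i+1)/q)-W(i/q)$. For $1\le i<q$, couple the noise in block $i$ to the \emph{preceding} increment $\Delta_{i-1}$ so that $\|\xi_i-\Delta_{i-1}\|_2=o(1)$. Make these pairs independent, and complete $W$ with independent randomness. Take block $0$, the earlier noise, the channel and the private randomness independent of these pairs and of $W$. The law of the closed loop is unchanged. If $t$ lies in block $i$, then $u^a_t$ and $W|_{[0,i/q]}$ are jointly independent of the later increments of $W$. Hence $\EE[u^a_t\mid W]$ depends only on $W|_{[0,i/q]}$, and $i/q\le t/T$.

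\emph{Step 2: projection.} For an integrable random vector $X$, write $\EE[X\mid W]=\phi(W)$ and put $\tilde X=\frac12(\phi(W)-\phi(-W))$. This operation is linear. It fixes odd functions of $W$ and annihilates variables independent of $W$. By Jensen's inequality, it does not increase the expectation of any even convex function. In particular, $\tilde u^a_t\in\UU$ and
\[
\tilde x_t=\sum_{j<t}A^{t-1-j}(B\tilde u^a_j+\tilde w_j),\qquad\EE|\tilde x_t|_Q^2\le\EE|x_t|_Q^2.
\]
Define $v(s)=\sqrt T\,R^{-t-1}P_1B\tilde u^a_t$ for $t/T\le s<(t+1)/T$. By Step 1, $v$ is admissible. Moreover,
\begin{equation}\label{e:vfuel}
|v|\le c\sqrt T,\qquad\fuel(v)\le T^{-1/2}\sum_{t<T}\EE|u^a_t|_\infty.
\end{equation}

\emph{Step 3: comparison of states.} Expanding $e^{jL}$ and using Schur stability on $V_s$ shows that the operator norms of $A^j-h(j)R^jM$, for $j<T$, have sum at most $cT^{n-1}$. Hence, up to an $L^2$ error $O(T^{-1/2})$,
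\[
T^{1/2-n}R^{-t}\tilde x_t=T^{-1/2}\sum_{j<t}h\Bigl(\frac{t-1-j}{T}\Bigr)MR^{-j-1}P_1(B\tilde u^a_j+\tilde w_j).
\]
Put $s=t/T$. Since $h$ is Lipschitz on $[0,1]$ and $|v|\le c\sqrt T$, the input part of this sum is within $O(T^{-1/2})$ of the input part of \eqref{e:Y}.

For the noise part, first replace $\tilde w_j$ by $w_j$. Freeze $h$ on each block, and discard block $0$ and the last incomplete block. At an $L^2$ error of at most $cq^{-1/2}$, this leaves $\sum_{1\le i<\lfloor qs\rfloor}h(s-i/q)M\xi_i$. In the same way, the Wiener integral in \eqref{e:Y} is within $cq^{-1/2}$ of this sum with $\Delta_{i-1}$ in place of $\xi_i$. The two noise terms thus differ by at most $cq^{-1/2}+o(1)$ in $L^2$. The Wiener integral is odd in $W$, so the bound persists with $\tilde w_j$. We obtain
\begin{equation}\label{e:close}
\max_{t<T}\bigl\|T^{1/2-n}\tilde x_t-R^tY(t/T)\bigr\|_2\le cq^{-1/2}+o(1).
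\end{equation}

\emph{Step 4: comparison of costs.} By \eqref{e:Y} and \eqref{e:vfuel}, $\|Y(s)-Y(s')\|_2\le cHT^{-1/2}$ whenever $|s-s'|\le H/T$. Freeze $Y$ on each group of $H$ steps. Then \eqref{e:Qavg}, \eqref{e:close} and Minkowski's inequality give
\[
\cost(v)^{1/2}\le\Bigl((1+\kappa/2)\,T^{-2n}\sum_{t<T}\EE|x_t|_Q^2\Bigr)^{1/2}+cq^{-1/2}+o(1).
\]
Take $q$ large, then $T$ large, and square. The claim follows from \eqref{e:vfuel}.
\end{proof}

\subsection{The upper bound}

If $v$ is admissible on $[0,S]$, then $\sqrt S\,v(Ss)$ is admissible on $[0,1]$ for the Brownian motion $S^{-1/2}W(Ss)$. Its state is $S^{-1/2}D_SZ(Ss)$, its fuel is $S^{-1/2}\fuel(v)$ and its cost is $S^{-2n}\cost(v)$. So the quantity $(\cost/S)(\fuel/S)^{4n-2}$ is invariant under rescaling, and
\begin{equation}\label{e:scale}
f^{4n-2}\Psi(f)=\inf\{\cost(v)/S:\ v\text{ admissible on }[0,S],\ \fuel(v)\le S\},\qquad S=f^2.
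\end{equation}
Let $C_-=\liminf_{f\to\infty}f^{4n-2}\Psi(f)$. The problem defining $\Psi$ has a free terminal state and ignores the shorter Jordan chains. We first show that the whole state can be returned to zero at a negligible extra price.

\begin{lem}\label{l:closing}
If $\gamma>C_-$, there is an admissible control $v$ on $[0,1]$ with $Z(1)=0$ and $\cost(v)\fuel(v)^{4n-2}<\gamma$.
\end{lem}

\begin{proof}
Let $V'\subset V$ consist of the real vectors in the span of the chains of length less than $n$. Then $LV'\subset V'$, and
\[
V'=\{z\in V:P_nL^iz=0\text{ for }0\le i<n\}.
\]
Without noise, any $z\in V$ can be steered to zero in any time $\ell>0$ by a control that is linear in $z$ and satisfies $\int|v|\le c[z]_\ell$. For $\ell=1$ this is controllability of chains of integrators, and the general case follows by scaling. If $z\in V'$, the control can be taken in $V'\cap V_1$, and the output then stays zero.

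\emph{Step 1: a bridge.} Put $s_i=1-2^{-i}$. During $[s_{i+1},s_{i+2}]$, steer to zero the state generated by the noise on $[s_i,s_{i+1}]$. This piece of control has $\|\int|v|\|_2\le c2^{-i/2}$. The sum of the pieces is therefore admissible on $[0,1]$, and it is linear in $W$. Since $Z(s_i)\to0$ in $L^2$, it gives $Z(1)=0$. We call this control the bridge. Its cost and fuel are finite constants.

\emph{Step 2: the longest chains.} Fix $\gamma'\in(C_-,\gamma)$. By \eqref{e:scale}, there are arbitrarily large $S$ and controls $v$ on $[0,S]$ with $\fuel(v)\le S$ and $\cost(v)\le\gamma'S$. By convexity we may replace $v$ by its odd part as a function of $W$. In this step the implied constants do not depend on $S$. There is an integer $s_*\in[S-\sqrt S-2,S-1]$ such that, with $I=[s_*,s_*+1]$,
\[
\EE\int_I(|Y|^2+|v|)\,ds=O(\sqrt S).
\]
On $I$, let $\bar Y$ and $\bar v$ be the conditional expectations of $Y$ and $v$ given $W|_{[0,s_*]}$. Then $\bar Y$ is the noise-free output from $Z(s_*)$ under $\bar v$, so $\bar Y^{(n)}=M\bar v$.

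Let $\chi:I\to[0,1]$ be a translate of a fixed smooth function that equals $1$ near the left endpoint and $0$ near the right endpoint. Let $M^+:V_n\to V_1$ be a right inverse of $M$. On $I$, replace $v$ by the sum of $M^+(\chi\bar Y)^{(n)}$ and the bridge for the noise on $I$. The new output is $\chi\bar Y$ plus the output of the bridge. All derivatives of $\chi\bar Y$ vanish at $S'=s_*+1$, so $Z(S')\in V'$.

Leibniz's rule and the interpolation inequality
\[
\sum_{i\le n}\int_I|y^{(i)}|\le c\int_I\bigl(|y|+|y^{(n)}|\bigr)
\]
show that the new control is admissible and uses fuel $O(\sqrt S)$ on $I$. Its cost on $I$ is also $O(\sqrt S)$. We have obtained an odd control on $[0,S']$ whose cost $\cost'$ and fuel $\fuel'$ satisfy
\[
\cost'/S'\le\gamma'+O(S^{-1/2}),\qquad\fuel'/S'\le1+O(S^{-1/2}).
\]
Fix $S$ so large that $(\cost'/S')(\fuel'/S')^{4n-2}<\gamma$.

\emph{Step 3: the shorter chains.} The implied constants may now depend on the control just fixed. Apply it on $k$ consecutive intervals of length $S'$, each time as a function of that interval's increments of $W$. The terminal states lie in $V'$, so they do not affect later outputs. They are i.i.d.\ and square integrable, and by oddness they have mean zero. If they are denoted by $\zeta'_1,\dots,\zeta'_k$, then
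\[
Z(kS')=\sum_{i=1}^ke^{(k-i)S'L}\zeta'_i\in V',\qquad\|P_jZ(kS')\|_2=O(k^{j-1/2}).
\]
Steer this state to zero within $V'$ in time $\ell=\lceil k^{1-1/(2n)}\rceil$. The fuel needed is
\[
O\Bigl(\sum_{j\le n}\ell^{1-j}k^{j-1/2}\Bigr)=O(k^{1-1/(2n)}).
\]
During the same time, cancel the new noise with $\ell$ consecutive bridges. The resulting control has terminal state zero, duration $kS'+o(k)$, cost $k\cost'+o(k)$ and fuel $k\fuel'+o(k)$. Take $k$ large and rescale to $[0,1]$.
\end{proof}

\begin{lem}\label{l:discrete}
Let $v$ be admissible on $[0,1]$ with $Z(1)=0$. Let $f>\fuel(v)$, $c_*>\cost(v)$ and $\lambda>0$. There are $q$, $b$ and $H$ such that the optimal value of \eqref{e:gain} is less than $c_*$ for all sufficiently large multiples $T$ of $qH$.
\end{lem}

\begin{proof}
\emph{Step 1: finitely many labels.} The functionals $\fuel$, $\cost$ and $\EE|Z(1)|^2$ are continuous for the norm $\|\int_0^1|v|\|_2$. Consider controls that are constant on the intervals of a dyadic partition, and whose values are bounded continuous functions of finitely many past values of $W$ at dyadic times. These are dense for that norm, by truncation and the usual approximation of progressive processes by elementary ones.

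Take such an approximation of $v$. For a large power of two $q$, replace each value of $W$ that it uses by the corresponding sum of the vectors $\sat_q\Delta_i$, where $\Delta_i=W((i+1)/q)-W(i/q)$. The total rounding error is $O(1/q)$, and the probability of any clipping tends to zero. We thus find $q$ and a control $v'$, with state $Z'$, such that
\[
\fuel(v')<f,\qquad\cost(v')+\lambda\EE|Z'(1)|^2<c_*.
\]
On $[i/q,(i+1)/q)$ this control takes a value $v_\alpha$ determined by $\alpha=(\sat_q\Delta_j)_{j<i}$.

\emph{Step 2: the gains.} Choose $\kappa>0$ with $(1+\kappa)\fuel(v')<f$. The convex sets
\[
K_H=\conv\{R^{-j-1}P_1Bu:\ 0\le j<H,\ |u|_\infty\le1\}
\]
increase with $H$, and their union is dense in $K$. Since $K$ is a neighbourhood of $0$ in $V_1$, some $H$ satisfies $K\subset(1+\kappa)K_H$. Also $RK=K$. Hence, for each group of $H$ steps starting at a multiple $\ell$ of $H$ and each label $\alpha$ of its block, there are gains with
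\begin{equation}\label{e:realize}
\sum_{\ell\le j<\ell+H}R^{-j-1}P_1B\theta_{j,\alpha}=\frac H{\sqrt T}\,v_\alpha,\qquad
\sum_{\ell\le j<\ell+H}|\theta_{j,\alpha}|_\infty\le(1+\kappa)\frac H{\sqrt T}\,|v_\alpha|_K.
\end{equation}
They satisfy the amplitude constraint of \eqref{e:gain} with $b=(1+\kappa)H\max_\alpha|v_\alpha|_K$.

\emph{Step 3: passage to the limit.} The implied constants may now depend on $v'$ and $H$. By \eqref{e:commute},
\[
Z^T_\ell:=T^{-1/2}R^{-\ell}D_Tz_\ell=T^{-1/2}\sum_{j<\ell}e^{(\ell-1-j)L/T}R^{-j-1}D_T(B\theta_{j,\alpha_j}+w_j).
\]
Let $T\to\infty$ and $\ell/T\to s\in[0,1]$, and recall that $D_T=P_1+O(1/T)$. By Lindeberg's theorem and \eqref{e:weyl}, the vectors $\xi_0,\dots,\xi_{q-1}$ and the noise part of $Z^T_\ell$ converge jointly in law to $\Delta_0,\dots,\Delta_{q-1}$ and $\int_0^se^{(s-s')L}dW(s')$. By \eqref{e:realize}, the input part is within $O(1/T)$ of the input part of $Z'(\ell/T)$, evaluated at the labels of the $\xi_i$.

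The map $\sat_q$ is discontinuous only where a coordinate takes one of finitely many nonzero values. This has probability zero under every centred Gaussian law, degenerate or not. Hence the labels and $Z^T_\ell$ converge jointly in law to the Brownian labels and $Z'(s)$. By \eqref{e:zmoment} and $r>2$, the second-moment matrix of $Z^T_\ell$ converges to that of $Z'(s)$. This holds along every sequence with $\ell/T\to s$, and the limit is continuous in $s$. The convergence is therefore uniform in $\ell$.

Now $T^{1/2-n}z_\ell=R^\ell P_nZ^T_\ell$ up to an $L^2$ error $O(T^{-1/2})$, and $T^{-1/2}[z_T]_T=|Z^T_T|$. By \eqref{e:weyl}, the objective of \eqref{e:gain} at these gains tends to $\cost(v')+\lambda\EE|Z'(1)|^2<c_*$. By \eqref{e:realize} and the convergence of the label probabilities,
\[
\limsup_{T\to\infty}T^{-1/2}\sum_{\ell<T}\EE|\theta_{\ell,\alpha_\ell}|_\infty\le(1+\kappa)\fuel(v')<f.
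\]
So the gains are feasible for large $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Put $\eps=pU\delta$.

\emph{Lower bound.} Fix $f>0$ and $\kappa\in(0,1)$. With $H'$ from Lemma~\ref{l:window}, let $T$ be the largest multiple of $H'$ such that $\eps\sqrt T<f$. Then $\eps^2T\to f^2$ as $\delta\to0$. Let $\rho(\pi)\le\delta$. Since $\nu_t$ is independent of $u_t$, we have $\EE|u^a_t|_\infty\le pU\,\PP(u_t\ne0)$.

Average the inequality of Lemma~\ref{l:window} over the first $k$ consecutive windows. For large $k$, the mean of the arguments of $\Psi$ is at most $f$. As $\Psi$ is convex and nonincreasing, letting $k\to\infty$ gives
\[
\Psi(f)\le(1+\kappa)T^{1-2n}J(\pi)+\kappa.
\]
Take the infimum over $\pi$, let $\delta\to0$ and then $\kappa\to0$, and take the supremum over $f$. This yields
\begin{equation}\label{e:lower}
\liminf_{\delta\to0}\eps^{4n-2}J^\star(\delta)\ge C_\star.
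\end{equation}
Theorem~\ref{th:stable} now shows that $C_-\le C_\star<\infty$.

\emph{Upper bound.} Let $\gamma>C_-$, and take $v$ from Lemma~\ref{l:closing}. Choose $f>\fuel(v)$, $c_*>\cost(v)$ and $\kappa>0$ with
\[
(\sqrt{c_*}+\kappa)^2(f+\kappa)^{4n-2}<\gamma.
\]
For each $\lambda>0$, Lemma~\ref{l:discrete} provides $q,b,H$ such that, for large multiples $T$ of $qH$, the optimal gains satisfy
\[
T^{-1}\sum_{\ell<T}\EE|z_\ell|_Q^2\le c_*T^{2n-1},\qquad\vartheta^2\le c_*/\lambda.
\]
The coefficient of $\vartheta^2$ in Lemma~\ref{l:residual} does not depend on the design parameters. We can therefore fix $\lambda$ so large that, for all large such $T$,
\[
\limsup_t\EE|e_t|_Q^2\le\kappa^2T^{2n-1},\qquad\limsup_t\EE|\eta_t|_\infty\le\kappa/\sqrt T.
\]
Minkowski's inequality, \eqref{e:rate} and the budget constraint in \eqref{e:gain} then give
\[
J(\pi)\le(\sqrt{c_*}+\kappa)^2\,T^{2n-1},\qquad\rho(\pi)\le\frac{f+\kappa}{pU\sqrt T}.
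\]
Let $T$ be the least multiple of $qH$ with $T\ge(f+\kappa)^2/\eps^2$. For small $\delta$ we get $\rho(\pi)\le\delta$ and $\eps^{4n-2}J(\pi)\le\gamma$.

Thus $\limsup_{\delta\to0}\eps^{4n-2}J^\star(\delta)\le C_-$. With \eqref{e:lower} this forces $C_-=C_\star$, and (i) and (ii) follow.

\emph{Positivity.} The matrix $M$ commutes with $G$, so $\tr(M\bar\Sigma M^\top)=\tr(M\Sigma M^\top)$. If $M\Sigma=0$, the control $v=0$ gives $Y=0$, and $C_\star=0$. Otherwise the uncontrolled output $Y^0$ has $\EE\int_0^1|Y^0|>0$. By \eqref{e:Y}, every admissible control satisfies $\EE\int_0^1|Y|\ge\EE\int_0^1|Y^0|-c\,\fuel(v)$. Hence $\Psi(f)>0$ for small $f>0$, and $C_\star>0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:radial}]
We may take $\bar q=1$. By \eqref{e:scale} and Theorem~\ref{th:main}, $C_\star$ is the limit as $S\to\infty$ of the infimum of $S^{-1}\EE\int_0^S|Y|^2$, subject to $dY=v\,ds+dW$ and $\EE\int_0^S|v|\le\beta S$. Put $\varrho=k\sigma^2/(2\beta)$. We must show that $C_\star=k\varrho^2/(k+2)$.

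Let $\varphi$ be the radial function with $\varphi(0)=0$ whose radial derivative at radius $s\le\varrho$ is
\[
\frac{2(3\varrho^2s-s^3)}{\sigma^2(k+2)},
\]
and is constant for $s\ge\varrho$. Then $\varphi$ is $C^2$, and
\[
\beta|\nabla\varphi|\le\frac{2k\varrho^2}{k+2},\qquad\frac{\sigma^2}2\nabla^2\varphi(y)+|y|^2\ge\frac{3k\varrho^2}{k+2},
\]
where $\nabla^2$ is the Laplacian. The second inequality is an equality for $|y|\le\varrho$, and its left side increases with $|y|$ beyond $\varrho$.

It suffices to consider controls with $\cost(v)=O(S)$. Choose $s\in[S-1,S]$ with $\EE|Y(s)|^2\le\cost(v)$, so that $\EE\varphi(Y(s))=O(\sqrt S)$. It\^o's formula on $[0,s]$ gives
\[
\cost(v)\ge\frac{3k\varrho^2}{k+2}(S-1)-\frac{2k\varrho^2}{k+2}S-O(\sqrt S).
\]
Hence $C_\star\ge k\varrho^2/(k+2)$.

Conversely, fix $\varrho'>\varrho$ and use the Lipschitz feedback $v=-\Lambda(|Y|-\varrho')_+Y/|Y|$. The closed loop is an ergodic gradient diffusion whose invariant density is proportional to $\exp(-\Lambda(|y|-\varrho')_+^2/\sigma^2)$. Its moments are bounded in time, so the time averages of $\EE|Y|^2$ and $\EE|v|$ converge to their stationary values. As $\Lambda\to\infty$, these values tend to $k\varrho'^2/(k+2)$ and to $k\sigma^2/(2\varrho')<\beta$, respectively. The fuel constraint therefore holds for large $\Lambda$ and $S$. Letting $\varrho'\downarrow\varrho$ completes the proof.
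\end{proof}

\end{document}
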